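# Exact Convergence Conditions and Optimal Rates for a Decentralized Algorithm Achieving Pareto Optimality

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the payoff-based rule of Marden, Young and Pao, with which N agents search for a joint action maximizing the sum of their utilities. Menon and Baras gave a sufficient condition for its convergence under decreasing noise and left the rate open. We give a condition that is necessary and sufficient for every vanishing noise schedule, monotone or not, and determine the optimal convergence exponent over all such schedules. Throughout the parameter range they considered, a schedule with short pulses of noise is polynomially faster than every monotone schedule. Under their hypotheses we also show that the fraction of inefficient play vanishes almost surely.**

## I. INTRODUCTION

In many multi-agent systems, each agent measures its own performance but has no model of how the others affect it. Marden, Young and Pao [1] showed that such agents can still maximize their total payoff, or welfare. In their rule an agent stores one action, one payoff and a binary mood. The rule has a noise level ε and an exponent c, and its stationary law concentrates on efficient actions as ε → 0.

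Menon and Baras [2] turned this into a convergence guarantee. If $c>N$ and $\varepsilon_t$ decreases to zero with $\sum_t\varepsilon_t^c=\infty$, then play is efficient with probability tending to one. In [3] they relaxed the assumption on the payoffs by adding one-bit messages.

Later work bounds the mixing time at fixed ε [4], bounds the rate of a different annealed rule [5], and studies a deviating agent [6]. Near-logarithmic regret is known for resource allocation with collisions, using an algorithm that adds phases and counters to similar dynamics [7]. For the annealed rule itself, three questions remain:

1) Exactly which schedules make it converge?
2) How fast can it converge? This is asked at the end of [2].
3) What holds with probability one?

Theorems 2, 3 and 4 address these questions in turn.

For monotone schedules, the closest general results come from simulated annealing. Hajek [8] found an exact cooling condition, and Catoni [9] and Trouvé [10] studied optimal exponents. The monotone cases of Theorems 2 and 3 have the form that this theory predicts, and we do not regard them as the main contribution.

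Our main contribution is to treat all schedules. The optimal exponent then involves a new parameter of the game, and it strictly exceeds the monotone optimum whenever $c>N$. Hajek and Sasaki [11] constructed annealing instances on which no monotone schedule is optimal. Here the gain occurs in the exponent, in every nontrivial game covered by [2], and we compute it exactly. Theorem 4 is in the spirit of Gantert's laws of large numbers for annealing [12], and it needs no slower cooling than convergence in probability does.

Section II describes the rule. Section III develops estimates that require no regularity of the schedule. Section IV proves the main theorems, and Section V discusses an example.

## NOTATION

Intervals of time consist of integers. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the game and on c, and in Section IV also on the schedule, but never on time. We write $x\asymp y$ for $\kappa y\le x\le Cy$.

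## II. PROBLEM FORMULATION AND ALGORITHM

### A. Problem Statement

Agent $i\in\{1,\dots,N\}$ has a finite action set $A_i$ with $|A_i|\ge2$ and a payoff $u_i:\mathscr A\to[0,1)$, where $\mathscr A=\prod_iA_i$. The welfare $W=\sum_iu_i$ is assumed nonconstant, and $\mathscr A^*$ is its set of maximizers. We work with the costs

$$g_i(a)=1-u_i(a),\qquad H(a)=N-W(a),\qquad g=\min_{i,a}g_i(a)>0 .$$

Let $h<h_2\le N$ be the two smallest values of $H$, and let $\Delta=h_2-h$. We impose throughout the interdependence condition of [1], [2].

*Assumption 1:* Given any $a\in\mathscr A$ and any nonempty proper set $J$ of agents, $u_i(a'_J,a_{-J})\ne u_i(a)$ for some $i\notin J$ and some $a'_J$.

### B. The Learning Rule of [1]

A *schedule* is a pair of deterministic sequences $\varepsilon_t,\delta_t\in(0,1)$ that tend to zero. It is *c-coupled* if $\delta_t=\varepsilon_t^c$ for a constant $c>0$, which is the case treated in [2].

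Every agent is either content or discontent, and all are discontent at time 0. At each time $t\ge1$, agent i does the following, using independent randomness.

**Start**

*Step 1:* Toss a coin with success probability $\delta_t$. A discontent agent ignores the coin and draws its action uniformly from $A_i$. A content agent repeats its action if the coin fails, and otherwise draws uniformly from its other actions.

*Step 2:* Observe $u_i(a_t)$.

*Step 3:* The agent is *refreshed* if it was discontent, or if its action or payoff differs from that at time $t-1$. A refreshed agent *accepts*, that is, becomes content, with probability $\varepsilon_t^{g_i(a_t)}$, and otherwise becomes discontent. An agent that is not refreshed stays content.

**Stop**

The joint action and the moods form a Markov chain $X_t$. Write $[a]$ for the state in which the action is a and everyone is content. Let

$$\mathcal C=\{[a]:a\in\mathscr A\},\qquad \mathcal C^*=\{[a]:a\in\mathscr A^*\},\qquad \mathcal B=\mathcal C\setminus\mathcal C^* .$$

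Let $\mathcal D$ be the set of states in which everyone is discontent. States outside $\mathcal C\cup\mathcal D$ are *mixed*. The error probabilities are

$$e_t=\mathbb P[a_t\notin\mathscr A^*]\ \le\ f_t=\mathbb P[X_t\notin\mathcal C^*].$$

*Theorem 1 ([2], Theorem 5):* For a decreasing c-coupled schedule with $c>N$ and $\sum_t\varepsilon_t^c=\infty$, the chain is strongly ergodic and $e_t\to0$.

Our proofs do not use this theorem. When the maximizer is unique, $2f_t$ is the $\ell^1$ distance between the law of $X_t$ and its limit, the quantity whose rate is asked for in [2]. When there are several maximizers, we make no claim about the limiting division of mass among them.

## III. THEORY OF THE CHAIN UNDER ARBITRARY SCHEDULES

Under an irregular schedule the chain need not track its stationary distributions. We therefore condition on the last successful coin toss.

For a set $I$ of times, put $\delta(I)=\sum_{t\in I}\delta_t$ and $G(I)=\sum_{t\in I}\varepsilon_t^h$. We abbreviate $G((s,t])$ to $G(s,t]$, and likewise for δ. Define $\bar\varepsilon_s=\sup_{t\ge s}\varepsilon_t$ and

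$$w(s)=\sup\{\delta(I):\ I\subset(s,\infty)\text{ a finite interval},\ G(I)\le1\}.\tag{1}$$

Fix a sufficiently small $\epsilon_0>0$ depending only on the game, and choose $t_0$ so that $\varepsilon_t,\delta_t\le\epsilon_0$ for $t\ge t_0$. Times in this section are at least $t_0$ unless stated otherwise.

### A. Trials and the Quiet Chain

A step is a *trial* if some coin succeeds, and is *quiet* otherwise. Trials occur independently, with probabilities $q_t=1-(1-\delta_t)^N\in[\delta_t,N\delta_t]$. Let $\tau_t$ be the last trial up to time t, or 0 if there is none. With $\Pi_{s,t}=\prod_{s<r\le t}(1-q_r)$,

$$\mathbb P[\tau_t\le s]=\Pi_{s,t},\qquad \mathbb P[\tau_t=s]=q_s\Pi_{s,t}.$$

The *quiet chain* is the chain conditioned to have only quiet steps. Every state of $\mathcal C$ is absorbing for it. Assumption 1 is used only through the following consequence.

**(P)** In a quiet step from a mixed state, some content agent is refreshed with probability at least $1/|\mathscr A|$.

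*Lemma 3.1:* Let $p=(2|\mathscr A|)^{-N}$ and $\lambda=p/((N+1)|\mathscr A|)$.

1) A trial from any state ends outside $\mathcal C$ with probability at least 1/2. From outside $\mathcal C$, N quiet steps end in $\mathcal D$ with probability at least p.
2) From any state at time s, the quiet chain satisfies $\mathbb P[X_t\notin\mathcal C]\le Ce^{-\lambda G(s,t]}$.

*Proof:* Given the actions in a step, nobody accepts with probability at least $1-N\epsilon_0^g\ge1/2$. A trial refreshes some agent, which gives the first claim. By (P), a quiet step from a mixed state strictly enlarges the discontent set with probability at least $1/(2|\mathscr A|)$. A step from $\mathcal D$ stays in $\mathcal D$ with probability at least 1/2. This proves 1).

Consequently, given $X_{r-N-1}\notin\mathcal C$, the quiet chain is in $\mathcal C$ at time r with probability at least $p\varepsilon_r^h/|\mathscr A|$. Some residue class modulo $N+1$ in $(s+N,t]$ has G-mass at least $(G(s,t]-N)/(N+1)$. The Markov property along this class gives 2). ■

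For a state x with action a, let $\Phi(x)$ be the sum of $g_i(a)$ over its content agents. This is the bookkeeping behind the resistance calculations of [1].

Consider a step from x to a state y with action $a'$. Let R be the set of previously content agents that are refreshed, and let Y be the set of agents that accept. Agents that are not refreshed keep their payoffs, so

$$\Phi(y)=\Phi(x)-\sum_{i\in R}g_i(a)+\sum_{i\in Y}g_i(a').\tag{2}$$

In particular, whether step t is quiet or a trial,

$$\mathbb P[x\to y]\le\epsilon^{\Phi(y)-\Phi(x)}\qquad\text{for all }\epsilon\in[\varepsilon_t,1].\tag{3}$$

For $a\ne b$, let $n(a,b)$ be the number of agents with $a_i\ne b_i$. Let $R(a,b)$ be the set of agents whose action or payoff differs between a and b. For a c-coupled schedule define

$$K=\min_{a\in\mathscr A^*,\,b\notin\mathscr A^*}\Big\{c\,(n(a,b)-1)+\sum_{i\in R(a,b)}g_i(b)\Big\}.\tag{4}$$

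The largest one-step probability of moving from a state of $\mathcal C^*$ into $\mathcal B$ is then $\asymp\varepsilon_t^{c+K}$. By (2), $K\ge\Delta+g>\Delta$. This strict inequality is what makes pulses useful.

### B. Absorption Probabilities

*Lemma 3.2:* There is $\theta\in(0,1)$, depending only on the game, with the following property. Start the quiet chain in a mixed state x at time s. Let $n\ge1$ and $\max_{s<r\le s+n}\varepsilon_r\le\epsilon\le\epsilon_0$. Then

$$\mathbb P[X_s,\dots,X_{s+n-1}\text{ mixed},\ X_{s+n}=[b]]\le C\theta^n\min\{\epsilon^{H(b)-\Phi(x)},\ \varepsilon_{s+n}^g\}.$$

*Proof:* Choose $\Lambda>1$ so that $\theta_1=(1+1/\Lambda)^N(1-1/(2|\mathscr A|))<1$. We may assume $\Lambda\epsilon_0^g\le1/2$. Let $V(y)=\Lambda^{D(y)}\epsilon^{-\Phi(y)}$, where $D(y)$ counts the discontent agents.

Consider a quiet step from a mixed state and condition on the new actions, which determine R. By (2), the probability of a given accepting set Y, multiplied by the ratio of the new to the old value of V, is at most $\Lambda^{-|Y|}(\Lambda\epsilon^g)^{|R|}$. Summing over Y gives at most $(1+1/\Lambda)^N2^{-|R|}$. By (P), the expected ratio is at most $\theta_1$.

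Iterating, the probability in the lemma is at most

$$\theta_1^nV(x)/V([b])\le\Lambda^N\theta_1^n\epsilon^{H(b)-\Phi(x)}.$$

For the other bound, Lemma 3.1 shows that the chain stays mixed through time $s+n-1$ with probability at most $(1-p)^{\lfloor(n-1)/N\rfloor}$. The last step needs a discontent agent to accept, which has probability at most $\varepsilon_{s+n}^g$. Take $\theta=\max\{\theta_1,(1-p)^{1/N}\}$. ■

*Lemma 3.3:* Start the quiet chain anywhere at time s, and let $v_r=\mathbb P[X_r\in\mathcal D]$. Then

$$\mathbb P[X_t=[b],\ \mathcal D\text{ is visited in }[s,t]]\asymp\sum_{r=s+1}^t\varepsilon_r^{H(b)}v_{r-1}.\tag{5}$$

Moreover, there is $\gamma\in(0,1)$, depending only on the game, such that $X_s\in\mathcal D$ and $G(s,t]\le\gamma$ imply $v_t\ge p/2$.

*Proof:* A direct jump from $\mathcal D$ to $[b]$ at time r has probability $\varepsilon_r^{H(b)}/|\mathscr A|$. This gives the lower bound in (5).

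For the upper bound, let the last visit to $\mathcal D$ be at time $j-1$ and absorption be at time $j+n$, where $n\ge0$. Apply (3) to step j and Lemma 3.2 to the remaining steps, with $\epsilon=\max_{j\le r\le j+n}\varepsilon_r$. The probability of this event is at most

$$Cv_{j-1}\theta^n\sum_{r=j}^{j+n}\varepsilon_r^{H(b)}.$$

Summing over j and n gives at most

$$C\sum_{r=s+1}^t\varepsilon_r^{H(b)}\sum_{j=s+1}^r\theta^{r-j}v_{j-1}.$$

We may assume $1-N\epsilon_0^g\ge\sqrt\theta$. The possibility of staying in $\mathcal D$ then gives $v_{r-1}\ge\theta^{(r-j)/2}v_{j-1}$. So the inner sum is at most $Cv_{r-1}$, proving (5).

If $X_s\in\mathcal D$ and $G(s,t]\le\gamma$, then (5) gives $\mathbb P[X_t\in\mathcal C]\le C\gamma\le1/2$ for small γ. When $t\ge s+N$, it follows that $\mathbb P[X_{t-N}\notin\mathcal C]\ge1/2$, and Lemma 3.1 gives $v_t\ge p/2$. When $t<s+N$, we have $v_t\ge2^{-N}$ directly. ■

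Decreasing $\epsilon_0$ does not affect these constants, so we also assume $(N+2)\epsilon_0^h\le\gamma/2$.

### C. Upper and Lower Bounds on the Error

We use three elementary bounds:

$$\sum_{r>s}\varepsilon_r^he^{-\lambda G(s,r]}\le C,\qquad \sum_{s_0<s\le t}\varepsilon_s^he^{-\lambda G(s,t]}\le C,\qquad \sum_{s_0<s\le t}\delta_se^{-\lambda G(s,t]}\le Cw(s_0).\tag{6}$$

To prove them, group the terms by the integer part of twice the G-mass in the exponent. Each group is an interval of G-mass at most 1, and the weights decay geometrically from group to group.

*Lemma 3.4:* Let $\zeta_s=\sum_{n\ge0}\theta^n\varepsilon_{s+n}^\Delta$. For the full chain with any law at time $s_0$,

$$\mathbb P[X_t\notin\mathcal C^*,\tau_t>s_0]\le C\sum_{s=s_0+1}^tq_s\Pi_{s,t}\Big(e^{-\lambda G(s,t]}+\sum_{r=s+1}^t\varepsilon_r^{h_2}e^{-\lambda G(s,r]}+\zeta_s+\bar\varepsilon_s^{\,g}f_{s-1}\Big).\tag{7}$$

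For a c-coupled schedule, any $\zeta_s$ may be replaced by $\zeta'_s=\varepsilon_s^K+\sum_{n\ge1}\theta^n\varepsilon_{s+n}^g$. For every schedule,

$$\mathbb P[X_t\notin\mathcal C^*,\tau_t>s_0]\le C\big(w(s_0)+\bar\varepsilon_{s_0}^{\,\min\{g,\Delta\}}\big).\tag{8}$$

*Proof:* Conditioning on $\tau_t=s$ does not change the law of $X_{s-1}$. Step s is then a trial and the later steps are quiet. The chain can miss $\mathcal C^*$ at time t in three ways.

First, it may be outside $\mathcal C$. Lemma 3.1 bounds this by the first term in (7).

Second, it may visit $\mathcal D$ during $[s,t]$ and then be absorbed in $\mathcal B$. Lemma 3.1 gives $v_{r-1}\le Ce^{-\lambda G(s,r]}$, so (5) bounds this by the second term.

Third, it may be absorbed in $\mathcal B$ at a time $s+n$, $n\ge0$, having been mixed at times $s,\dots,s+n-1$. The case $n=0$ requires an acceptance at time s. Together with Lemma 3.2, this bounds the total probability by $C\bar\varepsilon_s^{\,g}$ from any starting state. We use that bound when $X_{s-1}\notin\mathcal C^*$.

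When $X_{s-1}\in\mathcal C^*$, (3) and Lemma 3.2 bound the probability for a given n by $C\theta^n\max_{s\le r\le s+n}\varepsilon_r^\Delta$. The sum over n is at most $C\zeta_s$. Alternatively, use (4) for $n=0$ and the second bound of Lemma 3.2 for $n\ge1$. This gives $C\zeta'_s$.

Finally, (8) follows from (6), (7) and $\sum_sq_s\Pi_{s,t}\le1$. ■

*Lemma 3.5:* For the full chain, let $d_t=\mathbb P[X_t\in\mathcal D]$.

1) For all $t\ge1$, $e_t\ge\varepsilon_1^{h_2}\Pi_{1,t}/|\mathscr A|$.
2) $d_t\ge\kappa\sum_sq_s\Pi_{s,t}$, where the sum is over $s\in(t_0,t-N]$ with $G(s,t]\le\gamma$.
3) If $G(s,t]\le\gamma/2$, then $e_{t+N+1}\ge\kappa\min\{1,\delta(s,t]\}$. Consequently, $\min\{1,w(s)\}\le C\sup_{t>s}e_t$.
4) If $f_t\to0$, then $\mathbb P[X_t=[b]]\ge\kappa(\min_{r\le t}\varepsilon_r)^{H(b)-h}$ for every b and all large t.

*Proof:* For 1), let the chain enter $\mathcal B$ at time 1 and have no further trial. For 2), condition on $\tau_t=s$. With probability at least $p/2$ we have $X_{s+N}\in\mathcal D$, and Lemma 3.3 applies from there.

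For 3), part 2) gives

$$d_{t+N}\ge\kappa\Pi_{t,t+N}(1-\Pi_{s,t})\ge\kappa\min\{1,\delta(s,t]\},$$

and $e_{t+N+1}\ge d_{t+N}/|\mathscr A|$. The consequence follows because an interval of G-mass at most 1 splits into at most $1+4/\gamma$ intervals of G-mass at most $\gamma/2$.

For 4), let $\Omega_t$ be the event that $t_0<\tau_t\le t-N$ and $X_{\tau_t+N}\in\mathcal D$. Part 1) gives $\Pi_{t_0,t}\to0$, so

$$\mathbb P[\Omega_t]\ge\tfrac p2(\Pi_{t-N,t}-\Pi_{t_0,t})\to\tfrac p2.$$

On $\Omega_t$, apply (5) from time $\tau_t+N$, and compare the lower bound for b with the sum of the upper bounds for all joint actions. This gives

$$\mathbb P[X_t=[b]]\ge\kappa(\min_{r\le t}\varepsilon_r)^{H(b)-h}\,\mathbb P[\Omega_t,\ X_t\in\mathcal C].$$

The last probability is at least $\mathbb P[\Omega_t]-f_t$. ■

## IV. THE ANNEALED ALGORITHM

### A. Exact Convergence Condition

*Theorem 2 (Convergence Criterion):* For any schedule, the following are equivalent:

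1) $e_t\to0$;
2) $f_t\to0$;
3) $\sum_t\delta_t=\infty$ and $w(s)\to0$.

In particular, for a c-coupled schedule, monotone or not,

$$\lim_{t\to\infty}\mathbb P[a_t\in\mathscr A^*]=1\quad\Longleftrightarrow\quad c>N-\max_aW(a)\ \text{ and }\ \sum_t\varepsilon_t^c=\infty .$$

*Proof:* Parts 1) and 3) of Lemma 3.5 show that 1) implies 3). By (8),

$$f_t\le\Pi_{s,t}+C\big(w(s)+\bar\varepsilon_s^{\,\min\{g,\Delta\}}\big).$$

Letting $t\to\infty$ and then $s\to\infty$ shows that 3) implies 2). Clearly 2) implies 1).

Now let the schedule be c-coupled with $\sum_t\delta_t=\infty$. If $c>h$, then $w(s)\le\bar\varepsilon_s^{\,c-h}\to0$.

Suppose instead that $c\le h$. If $\sum_t\varepsilon_t^h<\infty$, then $w(s)=\infty$. Otherwise there are arbitrarily late intervals with $1/2\le G(I)\le1$, and these have $\delta(I)\ge G(I)\ge1/2$. In both cases w does not tend to zero. ■

For example, $\delta_t=1/(t+1)$ and $\varepsilon_t=1/\ln(t+2)$ work in every game satisfying Assumption 1. The agents therefore need no bound on N.

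### B. Optimal Rate of Convergence

For $c>h$, define

$$\rho_0=\frac{\min\{\Delta,\,c-h\}}{c},\qquad \nu=1+\frac{(c-\max\{K,h_2\})^+}{K},\qquad \rho^*=\begin{cases}\rho_0,&c\le h_2,\\ (\nu+h/\Delta)^{-1},&c>h_2.\end{cases}$$

*Theorem 3 (Optimal Rate):* Let $c>h$.

1) The c-coupled schedule $\varepsilon_t=(t+1)^{-1/c}$ gives $e_t\asymp f_t\asymp t^{-\rho_0}$. Every nonincreasing c-coupled schedule has $\limsup_tt^{\rho_0}e_t>0$.
2) Every c-coupled schedule has $\limsup_tt^{\rho^*}e_t>0$.
3) If $c>h_2$, and in particular if $c>N$, then $\rho^*>\rho_0$ and there is a c-coupled schedule with
$$f_t=O\big((\ln^2t/t)^{\rho^*}\big).$$
4) Every schedule, coupled or not, has $\limsup_tt^{\Delta/h_2}e_t>0$. Part 1) attains this order when $c=h_2$.

The idea behind part 3) is that ε has two roles. It triggers trials, and it sets the accuracy of the search that follows. A pulse of height σ triggers a trial and lets the search run at a much lower noise level. The trial itself lands in $\mathcal B$ with probability of order $\sigma^K$, whereas a search at level σ would err with probability of order $\sigma^\Delta$.

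*Proof:* When $c>h_2$, put $k=\min\{K,c\}>\Delta$. Then

$$\nu=c/k\ \text{ if }K\ge h_2,\qquad \nu=1+(c-h_2)/K<c/k\ \text{ if }K<h_2.\tag{9}$$

Since $K>\Delta$, we have $1\le\nu<1+(c-h_2)/\Delta$. Hence $\rho_0=\Delta/c<\rho^*<1$ in this case.

**(Lower bounds)** Let ρ be the exponent in one of the three limsup claims, and suppose that $e_t=o(t^{-\rho})$. The conditions of Theorem 2 then hold, and they force $\sum_t\varepsilon_t^h=\infty$.

By Lemma 3.5(1), $\delta(1,t]\ge(\rho/2N)\ln t-C$. Put $\beta=\rho/(4N)$. For infinitely many $T=2^j$ there is therefore an interval

$$I=(T,T']\subset(T,2T]\qquad\text{with}\qquad\beta\le\delta(I)\le2\beta .$$

Fix a large such T, and let $E=\sup_{t\ge T}e_t=o(T^{-\rho})$. We obtain a contradiction by showing that $E\ge\kappa T^{-\rho}$.

For $s\in I$, let $s^+$ be the largest t with $G(s-1,t]\le\gamma$, and let $J_s=(s+N,s^+]$. Then $G(J_s)\ge\gamma/2$, and Lemma 3.5(3) gives

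$$\delta([s,s^+])\le CE.\tag{10}$$

For $x>h$, Hölder's inequality gives $\gamma/2\le|J_s|^{1-h/x}(\sum_{r\in J_s}\varepsilon_r^x)^{h/x}$. Thus

$$\sum_{r\in J_s}\varepsilon_r^x\le CE\quad\Longrightarrow\quad|J_s|\ge\kappa E^{-h/(x-h)}.\tag{11}$$

We use the following covering argument. Suppose $I'\subset I$ has $\delta(I')\ge\beta/2$. Suppose also that, for fixed $\alpha,\alpha'>0$, every $s\in I'$ satisfies

$$|J_s|\ge\kappa E^{-\alpha},\qquad\delta(I'\cap[s,s^+])\le CE^{\alpha'}.$$

Cover $I'$ by repeatedly taking $[s,s^+]$ for its first uncovered point s. These intervals are disjoint, and all but the last lie in I. Hence $\beta/2\le CE^{\alpha'}(1+TE^\alpha)$. Since $E\to0$,

$$E\ge\kappa T^{-1/(\alpha+\alpha')}.\tag{12}$$

*Coupled schedules with $c\le h_2$.* By (10) and (11) with $x=c$, we may take $I'=I$, $\alpha=h/(c-h)$ and $\alpha'=1$. Then (12) gives the exponent $(c-h)/c=\rho_0=\rho^*$.

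*Nonincreasing coupled schedules with $c>h_2$.* Here $T\varepsilon_T^c\ge\beta$, so Lemma 3.5(4) gives $E\ge\kappa\varepsilon_T^\Delta\ge\kappa T^{-\Delta/c}$.

*Arbitrary schedules.* Let $t=(T')^+$, so that $(T,t]$ contains every $J_s$. By (10), $\delta(T,t]\le C$, and hence $\Pi_{T,t}\ge\kappa$. The events of entering $\mathcal B$ at time r and having no trial in $(r,t]$ are disjoint. Therefore

$$E\ge e_t\ge\kappa\sum_{r=T+1}^t\mathbb P[X_{r-1}\notin\mathcal B,\ X_r\in\mathcal B].\tag{13}$$

Entrance from $\mathcal D$ at time r has probability at least $d_{r-1}\varepsilon_r^{h_2}/|\mathscr A|$. Lemma 3.5(2) now gives

$$\sum_{s\in I}\delta_s\sum_{r\in J_s}\varepsilon_r^{h_2}\le CE.\tag{14}$$

By Markov's inequality, the inner sum is at most $CE$ on a set $I'$ with $\delta(I')\ge\beta/2$. By (10) and (11), we may apply (12) with $\alpha=h/\Delta$ and $\alpha'=1$. This proves the lower bound in part 4).

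*Coupled schedules with $c>h_2$.* By Lemma 3.5(4), every state of $\mathcal C^*$ eventually has probability at least κ. Counting entrances from $\mathcal C^*$ in (13) gives $\sum_{s\in I}\delta_s\varepsilon_s^K\le CE$.

Add this to (14) before applying Markov's inequality. We obtain $I'$ with $\delta(I')\ge\beta/2$ on which both $\sum_{r\in J_s}\varepsilon_r^{h_2}\le CE$ and $\varepsilon_s^K\le CE$. Together with (10), this gives $\varepsilon_s\le CE^{1/k}$ on $I'$.

Fix $s\in I'$. The set $I'\cap[s,s+N]$ has δ-mass at most $CE^{c/k}\le CE^\nu$. If $K<h_2$, then

$$\delta(I'\cap J_s)\le CE^{(c-h_2)/K}\sum_{r\in J_s}\varepsilon_r^{h_2}\le CE^\nu .$$

If $K\ge h_2$, then

$$\delta(J_s)\le\Big(\sum_{r\in J_s}\varepsilon_r^{h_2}\Big)^{c/h_2}\le CE^{c/h_2}\le CE^\nu .$$

Thus (12) applies with $\alpha=h/\Delta$ and $\alpha'=\nu$, which completes part 2).

**(The monotone schedule)** For $\delta_t=1/(t+1)$ we have $\Pi_{s,t}=((s+1)/(t+1))^N$, so $q_s\Pi_{s,t}\le N/(t+1)$. By (6) and (7),

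$$f_t\le\frac Ct+\frac Ct\sum_{s=t_0+1}^t\Big(e^{-\lambda(t-s)\varepsilon_t^h}+s^{-\Delta/c}+s^{-g/c}f_{s-1}\Big)\le Ct^{-\rho_0}+\frac Ct\sum_{s=1}^ts^{-g/c}f_{s-1}.$$

Since $\rho_0<1$, a bound $f_t=O(t^{-\alpha})$ improves to $f_t=O(t^{-\min\{\rho_0,\alpha+g/c\}})$. Starting from $\alpha=0$, finitely many repetitions give $f_t=O(t^{-\rho_0})$.

Conversely, Lemma 3.5(4) gives $e_t\ge\kappa t^{-\Delta/c}$. Lemma 3.5(3), applied to an interval of length $\lfloor\kappa t^{h/c}\rfloor$ ending at $t-N-1$, gives $e_t\ge\kappa t^{h/c-1}$. This completes part 1).

**(The pulsed schedule)** Let $c>h_2$. On the block $(T,2T]$, where $T=2^j$ is large, set

$$E=(j^2/T)^{\rho^*},\qquad\sigma=E^{1/k},\qquad\eta=E^{1/\Delta}<\sigma .$$

Let L be the power of two in $(T\sigma^c/2,\,T\sigma^c]$, and divide the block into periods of length L. In each period put

$$\varepsilon_t=\begin{cases}\sigma&\text{at the first step (the pulse)},\\ \eta E^{1/g}&\text{in the rest of the first half},\\ \eta&\text{in the second half}.\end{cases}$$

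The finitely many earlier values are arbitrary. The parameters of consecutive blocks differ by bounded factors.

Each block has between $\sigma^{-c}$ and $2\sigma^{-c}$ pulses. Also $T\eta^c\to0$, because $\rho^*>\Delta/c$. So every late block has δ-mass between 1 and 3.

Put $M=L\eta^h$. From $T=j^2E^{-\nu-h/\Delta}$ and (9),

$$M\asymp j^2\ \text{ if }K\ge h_2,\qquad M\asymp j^2\sigma^{h_2}/E\ \text{ if }K<h_2 .\tag{15}$$

In both cases $L\ge\kappa j^2$.

Let $y_t=\sum_{t_0<s\le t}\delta_se^{-\lambda G(s,t]}$. Exchange the sums in (7) and use $\Pi_{s,t}\le\Pi_{r,t}$ for $s\le r$. This gives

$$f_t\le\Pi_{t_0,t}+Cy_t+C\sum_{s=t_0+1}^t\Pi_{s,t}\Big(\varepsilon_s^{h_2}y_{s-1}+\delta_s\min\{\zeta_s,\zeta'_s\}+\delta_s\bar\varepsilon_s^{\,g}f_{s-1}\Big).\tag{16}$$

We show that $y_t\le CE$ on the block, and that each of the first two terms in parentheses sums to at most $CE$ over the block.

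*The bound on $y_t$.* Let $T\le t\le2T$. Times $s\le T/2$ contribute at most $Te^{-\kappa T\eta^h}$, which is smaller than every power of $1/T$. By (6), later times that are not pulses contribute at most $C\eta^{c-h}$.

Each completed period has G-mass at least $\kappa M$ after its pulse. With $\psi=\sum_{n\ge1}e^{-\kappa nM}$, it follows that

$$y_t\le C(\eta^{c-h}+\sigma^c\psi+\sigma^c),\tag{17}$$

and the last term can be omitted when t ends a period.

By (15), $\psi\le Ce^{-\kappa j^2}$ if $K\ge h_2$, while $\psi\le C/M\le CE\sigma^{-h_2}$ otherwise. In both cases $\sigma^{h_2}\psi\le CE$. Since $c>h_2$ and $c\ge k$, (17) gives $y_t\le CE$.

*The first term.* The recursion $y_s=e^{-\lambda\varepsilon_s^h}y_{s-1}+\delta_s$ implies $\varepsilon_s^hy_{s-1}\le C(y_{s-1}-y_s+\delta_s)$. The sum of the right side over the block is bounded. Away from pulses $\varepsilon_s^\Delta\le E$, so those times contribute at most $CE$.

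Every pulse immediately follows the end of a period. By (17), the pulses contribute at most

$$C\sigma^{h_2-c}(\eta^{c-h}+\sigma^c\psi)=C\big(E(\eta/\sigma)^{c-h_2}+\sigma^{h_2}\psi\big)\le CE .$$

*The second term.* At a pulse, $\zeta'_s\le\sigma^K+CE+C\theta^{L/2}\le CE$. The pulses have total δ-mass at most 2. The other times contribute at most

$$\eta^c\sum_{s=T+1}^{2T}\zeta_s\le C\eta^c(T\eta^\Delta+\sigma^{\Delta-c})=CE\big(T\eta^c+(\eta/\sigma)^{c-\Delta}\big)\le CE .$$

*Conclusion.* Write $E_j$ for the value of E on block j. Suppose that $f_t=O(E_j^\alpha)$ on block j, for some $\alpha\in[0,1]$. This holds for $\alpha=0$. The block sum of all three terms in parentheses in (16) is then $O(E_j^{\alpha'})$, where $\alpha'=\min\{1,\alpha+g/k\}$.

Each complete late block contributes a factor at most $e^{-1}<1/2$ to Π. On the other hand, $E_{j-n}\le2^{n\rho^*}E_j$ with $\rho^*<1$. Summing (16) over the blocks therefore gives $f_t=O(E_j^{\alpha'})$. After finitely many repetitions $f_t=O(E_j)$, which proves part 3). ■

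### C. Guarantees with Probability One

*Theorem 4 (Sample Paths):*

1) No schedule makes play eventually efficient almost surely. If $\sum_t\delta_t=\infty$, then almost surely $a_t\notin\mathscr A^*$ infinitely often.
2) For every nonincreasing c-coupled schedule with $c>h$ and $\sum_t\varepsilon_t^c=\infty$,
$$\frac1T\,\#\{t\le T:a_t\notin\mathscr A^*\}\to0\quad\text{almost surely}.$$

*Proof:* Let $\mathcal F_s$ be the history up to time s, including the coins.

1) If $\sum_t\delta_t<\infty$, then with positive probability the chain enters $\mathcal B$ at time 1 and has no later trial.

Otherwise there are almost surely infinitely many trials. By Lemma 3.1, the first trial after a large time s is followed, $N+1$ steps later, by an inefficient action with conditional probability at least κ. Let $F_n$ be the event that all play after time n is efficient. Then $\mathbb P[F_n\mid\mathcal F_s]\le1-\kappa$ for all large s. Lévy's zero-one law gives $\mathbb P[F_n]=0$.

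2) By (8), with $\alpha=\min\{g,\Delta,c-h\}/c$,

$$\mathbb P[X_t\notin\mathcal C^*,\ \tau_t>s\mid\mathcal F_s]\le C\delta_s^\alpha .\tag{18}$$

It suffices to show that the fraction of times in $(2^j,2^{j+1}]$ with $X_t\notin\mathcal C^*$ tends to zero almost surely. Call this block *warm* if $\delta_{2^{j+1}}\ge2^{-j/2}$, and *cold* otherwise. A type that occurs only finitely often can be ignored.

In a warm block, let $\ell=\lceil2^{2j/3}\rceil$. By (18),

$$\mathbb P[X_t\notin\mathcal C^*\mid\mathcal F_{t-\ell}]\le e^{-\ell2^{-j/2}}+C\delta_{2^{j-1}}^\alpha\to0$$

uniformly over the block. Subtract these conditional probabilities from the indicators of $X_t\notin\mathcal C^*$. The differences are bounded by 1 and are orthogonal when their times are at least ℓ apart. Their block average thus has second moment at most $2\ell/2^j$, which is summable in j. This settles the warm blocks.

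Let $T_1<T_2<\cdots$ be the right endpoints of the cold blocks. Then $\delta_{T_n}\le2^{-(n-1)/2}$, so the bounds (18) with $s=T_n$ are summable in n. Hence, almost surely:

- the fraction of times t in the $(n+1)$st cold block with $X_t\notin\mathcal C^*$ and $\tau_t>T_n$ tends to zero;
- for all large l, $\tau_{T_{l+1}}>T_l$ implies $X_{T_{l+1}}\in\mathcal C^*$.

It remains to consider times t in the $(n+1)$st cold block with $\tau_t\le T_n$. There are infinitely many trials, so for large n we have $\tau_t\in(T_l,T_{l+1}]$ with $l<n$ large. The second property gives $X_{T_{l+1}}\in\mathcal C^*$. No trial occurs in $(T_{l+1},t]$, so $X_t\in\mathcal C^*$. ■

## V. CONCLUSIONS

Theorem 2 replaces the sufficient condition of [2] by an exact one. Theorem 3 identifies the best convergence exponent and shows that, for $c>N$, reaching it requires a non-monotone schedule. Theorem 4 shows that the frequency of efficient play converges almost surely, although play itself does not.

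As an illustration, take the Prisoner's Dilemma used in [2]:

$$\begin{bmatrix}(\frac12,\frac12)&(0,\frac23)\\[2pt](\frac23,0)&(\frac13,\frac13)\end{bmatrix}.$$

Here $h=1$, $\Delta=1/3$ and $h_2=K=4/3$. The coupled schedule $\varepsilon_t=(t+1)^{-1/2}$ converges exactly when $1<c\le2$, a range that Theorem 1 does not cover. For $c\ge4/3$, the best monotone exponent is $1/(3c)$ and the best exponent over all c-coupled schedules is $4/(12+3c)$. At $c=3$, pulses thus improve the error from $t^{-1/9}$ to $t^{-4/21}$, up to logarithms. No schedule of any kind has error $o(t^{-1/4})$.

Assumption 1 can be exchanged for communication, following the idea of [3]. Fix a directed graph on the agents, and also refresh an agent whenever one of its in-neighbors was discontent at the previous step. If the graph is strongly connected, (P) holds for arbitrary payoffs. Identity (2) and the transitions out of $\mathcal C$ and $\mathcal D$ are unchanged. Theorems 2–4 therefore hold for this variant without Assumption 1, with the same proofs.

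Some limitations remain. The constants depend on the game, and the bounds for pulsed schedules differ by a logarithmic factor. The monotone schedule in Theorem 3 needs no knowledge of the payoffs when $c>N$, but the pulsed schedule uses h, Δ and K. We do not know how much of its gain can be kept without that knowledge.

## References

[1] J. R. Marden, H. P. Young, and L. Y. Pao, "Achieving Pareto optimality through distributed learning," *SIAM Journal on Control and Optimization*, vol. 52, no. 5, pp. 2753–2770, 2014.

[2] A. Menon and J. S. Baras, "Convergence guarantees for a decentralized algorithm achieving Pareto optimality," in *Proc. American Control Conference*, 2013.

[3] A. Menon and J. S. Baras, "A distributed learning algorithm with bit-valued communications for multi-agent welfare optimization," in *Proc. 52nd IEEE Conference on Decision and Control*, pp. 2406–2411, 2013.

[4] S. Ramakrishnan and V. Ramaiyan, "Completely uncoupled algorithms for network utility maximization," arXiv:1809.05716, 2018.

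[5] Z. Hu, M. Zhu, P. Chen, and P. Liu, "On convergence rates of game theoretic reinforcement learning algorithms," arXiv:1612.04724, 2016.

[6] V. Shah and J. R. Marden, "On the fragility of efficiency: Uncoupled learning with a deviant," arXiv:2610.06548, 2026.

[7] I. Bistritz and A. Leshem, "Game of Thrones: Fully distributed learning for multi-player bandits," arXiv:1810.11162, 2018.

[8] B. Hajek, "Cooling schedules for optimal annealing," *Mathematics of Operations Research*, vol. 13, no. 2, pp. 311–329, 1988.

[9] O. Catoni, "Applications of sharp large deviations estimates to optimal cooling schedules," *Annales de l'I.H.P. Probabilités et Statistiques*, vol. 27, no. 4, pp. 463–518, 1991.

[10] A. Trouvé, "Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms," *Annales de l'I.H.P. Probabilités et Statistiques*, vol. 32, no. 3, pp. 299–348, 1996.

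[11] B. Hajek and G. Sasaki, "Simulated annealing – to cool or not," *Systems & Control Letters*, vol. 12, no. 5, pp. 443–447, 1989.

[12] N. Gantert, "Laws of large numbers for the annealing algorithm," *Stochastic Processes and their Applications*, vol. 35, pp. 309–313, 1990.
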